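# Oracle Recovery of Global and Site-Specific Effects from Many Small Heterogeneous Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Shen (2024) showed that difference of convex (DC) programming with an $\ell_0$ projection finds the oracle estimator and the best subset in polynomial time, under a restricted eigenvalue condition. In their multi-site model, this condition requires every high-dimensional site to have more observations than the whole study has nonzero coefficients. We remove this requirement. A modified DC algorithm returns the oracle estimator after the same number of convex programs, under a strictly weaker blockwise compatibility condition. For Gaussian designs, the condition holds for any number of sites once site $j$ has of order $s_j\log p$ observations and the study has of order $s_0\log p$. Here $s_j$ and $s_0$ are the site-specific and global sparsities. Global effects are recovered at the pooled signal level $\sigma\sqrt{\log p/n}$ and site effects at $\sigma\sqrt{\log p/n_j}$, and the output is the global best subset. These orders are optimal. The results also cover covariates with both a global and a site-specific effect, provided that the fraction of deviating sites stays below one half.

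**Keywords:** Multi-site studies, oracle estimator, best subset selection, compatibility condition, DC programming.

## 1. Introduction

A multicenter study usually grows by recruiting more sites. Each new site adds information on the effects that all sites have in common, but it also adds nuisance parameters. Duan et al. (2022) and Gu and Chen (2023) study distributed inference with such parameters in low dimensions. In high dimensions, one must also determine which global and site-specific effects are nonzero.

Zhao and Shen (2024), henceforth ZS, treat this task as $\ell_0$-constrained regression. Let $s$ be the total number of nonzero coefficients and $\kappa\ge s$ a sparsity budget. Their main result, Theorem 5.1, extends an analysis of Li et al. (2023). For $\kappa=s$, it states that $\lceil\log(2\kappa)/\log4\rceil$ weighted Lasso steps produce the oracle estimator, which is also the global minimizer. For $\kappa>s$, it guarantees a superset of the support.

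Their theorem assumes a positive restricted eigenvalue of order $2\kappa$. Related results of Zhang (2013) and Fan et al. (2018) assume positive sparse eigenvalues of order at least $2s$. These conditions conflict with the multi-site design. The columns of site $j$ occupy only $n_j$ rows, so any $n_j+1$ of them are linearly dependent. Every high-dimensional site therefore needs $n_j\ge2s$, and $K$ sites need $2Ks$ observations in total. If some covariate has both a global and a site-specific coefficient, the conditions fail at every sample size once $2s>K$. Bi et al. (2024) replace eigenvalue conditions by null space conditions for a single regression.

Work on multi-task regression addresses parts of this problem. For the data-shared Lasso (Gross and Tibshirani, 2016), Ollier and Viallon (2017, Theorem 1) prove support recovery under an irrepresentable condition, with signals $\sqrt s$ times larger than ours. Asiaee et al. (2018) obtain the same sample size orders as ours for estimation with isotropic designs. Their estimator uses the true $\ell_1$ norms, their error bound has a factor $\max_jn/n_j$, and they do not recover supports. Xu and Bastani (2021) and Huang et al. (2023) combine site-wise fits by a trimmed mean or a median, so each site must estimate its entire coefficient vector. Li and Li (2026) study pairwise fusion penalties in a related model. We know of no earlier polynomial-time guarantee of exact recovery at the optimal sample sizes and signal levels simultaneously.

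Our proof follows the scheme of Zhang (2013), Li et al. (2023) and ZS, in which each step reduces the number of selection errors. Our design condition combines compatibility (van de Geer and Bühlmann, 2009) with sparsity in levels (Adcock et al., 2017). Medians are used to define global effects by Ollier and Viallon (2017) and Huang et al. (2023). We add two arguments. One proves contraction despite exact collinearity. The other verifies the design condition although individual sites are singular, by setting aside a few sites that depend on the direction considered.

Section 2 describes the model and Section 3 the algorithm. Section 4 gives the results for Gaussian designs and their optimality. Section 5 gives the underlying theorem for fixed designs, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Our Contribution

1. We prove oracle recovery in $\lceil\log(2\kappa)/\log4\rceil$ steps under a condition that can hold when the restricted eigenvalue is zero (Theorem 5.1). In the setting of ZS, our algorithm attains their conclusions without their Assumptions 3 and 4, and recovers the support exactly even when $\kappa>s$ (Corollary 5.2).

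2. For Gaussian designs, we reduce the requirement at site $j$ from $n_j\ge2s$ to $n_j\gtrsim s_j\log p$, and prove that the output solves the $\ell_0$-constrained problem globally (Theorem 4.1). With comparable sites, the total sample size falls from at least $2Ks$ to $O(s\log p)$.

3. We allow a covariate's effect to deviate at any fixed fraction of the sites below one half. The signal levels and sample sizes are optimal up to constants, and the fraction one half cannot be included (Section 4.2).

## 2. Heterogeneous Linear Model

Site $j=1,\dots,K$ has $n_j$ observations following
$$
Y_j=X_j\beta_0^0+W_j\beta_j^0+\varepsilon_j,\qquad \varepsilon_j\sim N(0,\sigma^2I),
$$
with independent errors. The vector $\beta^0_0\in\mathbb R^{p_0}$ is global and $\beta^0_j\in\mathbb R^{p_j}$ is site-specific. Put $n_0=n=\sum_{j\ge1}n_j$ and $n_{\min}=\min_jn_j$. The index set $\mathcal I$ consists of the blocks $\mathcal I_j=\{(k,j):1\le k\le p_j\}$, $0\le j\le K$, and has $p\ge3$ elements.

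We use the standardized coefficients $\theta_{kj}=\sqrt{n_j}\,\beta_{kj}$. The stacked model is then $Y=Z\theta^0+\varepsilon$, where the columns in block $j$ have been divided by $\sqrt{n_j}$. Taking $p_j=0$ for all $j\ge1$ gives the general linear model of the ZS theorem. We write $P_A$ for the projection onto the span of the columns $Z_A$.

**Shared covariates.** The first $r\ge0$ columns of $X_j$ and $W_j$ coincide at every site. For these covariates, $\beta^0_{kj}$ is the deviation of site $j$ from the global effect. When $r\ge1$, we assume throughout that $n_j=n/K$ and that, for some $\eta\in(0,1/2]$,
$$
\#\{j\ge1:\beta^0_{kj}\ne0\}\le(1/2-\eta)K\qquad\text{for all }k\le r. \tag{1}
$$
When $r=0$, the site sizes are arbitrary and we set $\eta=1/2$.

For $k\le r$, let $G_k=\{(k,0),\dots,(k,K)\}$ and $d_k=\sqrt K\,e_{k0}-\sum_{j\ge1}e_{kj}$, where $e_{kj}$ denotes a coordinate vector. Then $Zd_k=0$. Let $\operatorname{med}_k(\theta)$ be the $\lceil K/2\rceil$th smallest of $\theta_{k1},\dots,\theta_{kK}$, and define
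$$
\mathcal C\theta=\theta+\sum_{k\le r}\operatorname{med}_k(\theta)\,d_k .
$$
We call $\theta$ *centered* if all these medians vanish. The vector $\mathcal C\theta$ is centered, has the same fitted values as $\theta$, and is unchanged when a multiple of $d_k$ is added to $\theta$. If $r=0$, every vector is centered.

## 3. Constrained Optimization Approach

Let $B\subset\mathcal I_0$ be a possibly empty set of hypothesized parameters, which are left unregularized. Put
$$
S=\operatorname{supp}(\theta^0)\cup B,\qquad s_j=|(S\setminus B)\cap\mathcal I_j|,\qquad s=\sum_{j\ge0}s_j .
$$
The oracle estimator $\theta^*$ is the least squares estimator supported on $S$. The optimization problem of ZS is
$$
\min_\theta\|Y-Z\theta\|_2^2\quad\text{subject to}\quad\|\theta_{B^c}\|_0\le s. \tag{2}
$$
Under $H_0:\beta^0_B=0$, the null fit is obtained by deleting the columns in $B$. The reduced model has the same form with $B=\emptyset$, so our results apply to both fits.

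### 3.1 Algorithm

Choose integer budgets $\kappa_j\ge s_j$ with $\kappa=\sum_{j\ge0}\kappa_j\ge1$. A set $A\supset B$ is *feasible* if $|(A\setminus B)\cap\mathcal I_j|\le\kappa_j$ for every $j\geq 0$.

**Algorithm 1** (DC programming with centering and blockwise projection)

1. Choose $\lambda,\tau>0$ and a feasible set $A$, for example $A=B$.
2. Compute any minimizer $b$ of $\frac12\|Y-Z\theta\|_2^2+\lambda\|\theta_{A^c}\|_1$.
3. Set $\tilde b=\mathcal Cb$.
4. In each block $j$, select the indices $i\notin B$ with $|\tilde b_i|>\tau$. If there are more than $\kappa_j$, keep $\kappa_j$ with the largest $|\tilde b_i|$. Replace $A$ by the union of $B$ and the selected indices.
5. Perform steps 2–4 a total of $\lceil\log(2\kappa)/\log4\rceil$ times, and return the least squares estimator $\hat\theta$ supported on $A$.

**Remark 1.** Step 2 is a convex quadratic program, which we take to be solved exactly, as ZS do. Their distributed solver applies to it. Step 3 exchanges only coefficients of shared covariates, and step 4 is carried out within each block. No individual records leave a site.

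## 4. Theoretical Results

Fix $\delta\in(0,1)$ and write $\omega=\sigma\sqrt{2\log(4p/\delta)}$.

### 4.1 Recovery with Gaussian designs

Let $V_j$ consist of the columns of $X_j$ and the unshared columns of $W_j$. Suppose that its rows are independent $N(0,\Sigma_j)$ vectors with $\gamma I\preceq\Sigma_j\preceq I$ for some $\gamma>0$. The matrices $V_j$ are independent of each other and of the errors. The covariances are unknown and may differ across sites. Assume $p_j\ge1$ and $\kappa_j\ge1$ for all $j$.

**Theorem 4.1.** *There are constants $C_0,C_1$, depending only on $\gamma$ and $\eta$, with the following property. Suppose that*
$$
n\ge C_0(\kappa_0+|B|)\log p,\qquad n_j\ge C_0\kappa_j\log p\quad(1\le j\le K), \tag{3}
$$
$$
|\beta^0_{kj}|\ge3C_1\omega/\sqrt{n_j}\qquad\text{for all }(k,j)\in S\setminus B. \tag{4}
$$
*Run Algorithm 1 with $\lambda=80\omega/\eta$ and $\tau=C_1\omega$. With probability at least $1-2\delta-3e^{-n_{\min}/1024}$:*

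1. *the final set is $S$, and $\hat\theta=\theta^*$;*
2. *if $r=0$ or $\eta K\ge1$, then $\hat\theta$ is the unique global minimizer of* (2).

The budgets may be set to the largest values allowed by (3), so the sparsities need not be known. As an example, let each site have $O(1)$ site-specific effects and a large constant times $\log p$ observations. The theorem then recovers on the order of $K$ global effects, together with all site effects. For $K\gg\log p$, no site could fit its own regression even if it were given the support.

**Remark 2.** Under $H_0$, both fits equal their oracle versions outside the two failure events. The usual $F$ statistic computed from them then equals a statistic with the exact $F_{|B|,n-|S|}$ law. The size of the test thus differs from its nominal level by at most the sum of the two failure probabilities.

### 4.2 Necessity of the conditions

We first record why restricted eigenvalues do not give Theorem 4.1.

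**Proposition 4.2.** *The restricted eigenvalue of ZS, defined in* (6) *below, is zero under every scaling of the columns in each of these cases:*

1. *$n_j<\min(p_j,2s)$ for some $j\ge1$;*
2. *$r\ge1$ and $K<2s$.*

*Moreover, suppose that $n_j<p_j$ and $s_j<s$ for some $j\ge1$, and that the columns of $Z$ have norm at most $4$. Then some $\xi\ne0$ with $\|\xi_{S^c}\|_1\le\|\xi_S\|_1$ satisfies*
$$
\|Z\xi\|_2^2\le\frac{16(n_j+1)}{s-s_j}\|\xi\|_2^2 .
$$

Thus the eigenvalue tends to zero as sites are added, even on the cone of the true support alone. The next bound is the Fano argument of Wang et al. (2010), applied to one block.

**Proposition 4.3.** *Let all $\Sigma_j=I$ and $B=\emptyset$, and fix a block $j\ge0$ with $1\le s_j<p_j$. Let block $j$ have $s_j$ coefficients $\beta^0_{kj}$ equal to $\mu$, and let all other coefficients vanish. If an estimator recovers every such support with probability at least $1/2$, then*
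$$
n_j\log\Big(1+\frac{t\mu^2}{\sigma^2}\Big)\ge\log\binom{p_j-s_j+t}{t}-\log4\qquad(1\le t\le s_j).
$$

These models satisfy (1) when $(1/2-\eta)K\ge1$. Suppose that $\log(p_j/s_j)\asymp\log p\to\infty$. Taking $t=1$ gives $|\mu|\gtrsim\sigma\sqrt{\log p/n_j}$, which matches (4) for $\delta=1/p$. For a signal of this order, taking $t=s_j$ gives $\log(1+Cy)\ge cy$ with $y=s_j\log p/n_j$. Hence $n_j\gtrsim s_j\log p$, which matches (3).

Finally, $\eta=0$ is impossible in (1). If a covariate has effect $\mu$ at half of the sites and $2\mu$ at the rest, either half can be declared deviant without changing the distribution of the data.

## 5. Convergence and Consistency Results

The design is now fixed.

### 5.1 Assumptions

If $r=0$, put $L=2$ and $m_j=2\kappa_j$. If $r\ge1$, put $L=40/\eta$ and $m_j=2\kappa_j+64\kappa/(\eta^2K)$.

**Assumption 1** (Blockwise compatibility). There is $\phi>0$ such that the following holds. For every $U\supset B$ with $|(U\setminus B)\cap\mathcal I_j|\le m_j$ for all $j\ge 0$, every $T\subset U$ and every centered $\xi$,
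$$
\|\xi_{U^c}\|_1\le L\|\xi_T\|_1\quad\Longrightarrow\quad\phi\|\xi_T\|_1^2\le|T|\,\|Z\xi\|_2^2. \tag{5}
$$

**Assumption 2** (Column norms). $\|(I-P_S)Z_i\|_2\le c_2$ for all $i\in\mathcal I$.

For comparison, Assumption 1 of ZS requires that, for all $U$ with $|U\setminus B|\le2\kappa$,
$$
\|\xi_{U^c}\|_1\le3\|\xi_U\|_1\quad\Longrightarrow\quad c_1\|\xi\|_2^2\le\|Z\xi\|_2^2. \tag{6}
$$
Our $\kappa$ plays the role of their $\kappa_{\max}$. For $r=0$, the Cauchy–Schwarz inequality shows that (6) implies Assumption 1 with $\phi=c_1$. The converse fails, by Lemma A.2 and Proposition 4.2. Assumption 2 is the first half of their Assumption 2.

### 5.2 Selection Consistency

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and suppose that*

- *$\lambda\ge2c_2\omega$ and $\tau\ge3.5\lambda/\phi$, if $r=0$;*
- *$\lambda\ge20c_2\omega/\eta$ and $\tau\ge2\cdot10^5\eta^{-4}\lambda/\phi$, if $r\ge1$;*
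- *$|\theta^0_i|\ge2\tau+\omega/\sqrt\phi$ for all $i\in S\setminus B$.*

*Then $\theta^*$ is unique, and with probability at least $1-\delta$:*

1. *$|\theta^*_i|\ge2\tau$ for all $i\in S\setminus B$;*
2. *from every feasible initial set, Algorithm 1 ends with $A=S$ and returns $\theta^*$;*
3. *if $r=0$, then $\theta^*$ is the unique minimizer of* (2) *among vectors $\theta$ for which $\operatorname{supp}(\theta)\cup B$ is feasible.*

**Corollary 5.2.** *Consider the general linear model with a single block, $S\ne\mathcal I$ and any $\kappa\ge\max(s,1)$. Assume* (6), *Assumption 2, and*
$$
\min_{i\in S\setminus B}|\beta_i^0|\ge\frac{30\,c_2\sigma}{c_1}\sqrt{\frac{\log(np)}n}. \tag{7}
$$
*Take $\lambda=4c_2\sigma\sqrt{\log(np)}$ and $\tau=3.5\lambda/c_1$. With probability at least $1-4/(n^2p)$, Algorithm 1 returns $\theta^*$, and $\theta^*$ is the unique global minimizer of* (2).

**Remark 3.** The first and third tuning conditions in the ZS theorem force (7) with $6\sqrt{32}>33$ in place of $30$. Their hypotheses therefore imply those of Corollary 5.2. The failure probabilities are summable in $n$, so the conclusions hold almost surely for all large $n$.

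## 6. Summary

Exact structure learning across sites does not require any site to be large relative to the whole model. Each site needs enough data for its own effects, and the global effects need only the pooled sample. At these sample sizes, logarithmically many weighted Lasso steps find the oracle estimator and the best subset at the optimal signal levels.

Some limitations remain. We assume equal site sizes when covariates are shared. The tuning parameters depend on the noise level, the design constants and $\eta$, and the constants in Theorem 4.1 are not optimized. We bound the number of convex programs, but not the communication used to solve each one.

## A. Design Matrix of the Heterogeneous Linear Model

We use three standard facts. The first and third are Corollary 5.35 and Lemmas 5.2–5.3 of Vershynin (2012). The second follows from Lemma 1 of Laurent and Massart (2000).

- **(F1)** With probability at least $1-2e^{-z^2/2}$, the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+z$ of $\sqrt N$.
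- **(F2)** $\mathbb P(\chi^2_d\ge2d+3z)\le e^{-z}$.
- **(F3)** For $0<\nu<1$, the unit sphere of $\mathbb R^d$ has a $\nu$-net of at most $(3/\nu)^d$ points. The norm of a linear map is at most $(1-\nu)^{-1}$ times its maximum over the net.

Write the blocks of $\xi\in\mathbb R^p$ as $\sqrt n\,u$ and $\sqrt{n_j}\,v_j$. Pad $u$ and $v_j$ with zeros so that both are indexed by the columns of $V_j$, and put $w_j=u+v_j$. For a set $J$ of sites, define $n_J=\sum_{j\in J}n_j$ and the seminorms
$$
N_J(\xi)=\Big(\sum_{j\in J}n_j\|w_j\|_2^2\Big)^{1/2},\qquad
R_J(\xi)=\Big(\sum_{j\in J}\|V_jw_j\|_2^2\Big)^{1/2}\le\|Z\xi\|_2 .
$$
Suppose that, for every $k$, the sites with $|w_{kj}|\ge|u_k|$ hold at least $n/2$ observations. Summing over $k$ then gives
$$
\sqrt n\,\|u\|_2\le2N_J(\xi)\qquad\text{whenever }n_J\ge3n/4. \tag{8}
$$
This applies to every centered $\xi$. Indeed, $w_{kj}=u_k$ for an unshared global covariate, and $u_kv_{kj}\ge0$ at half of the sites or more for a shared one.

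**Lemma A.1.** *There is $a=a(\gamma)\in(0,1)$ with the following property. Suppose that $an_{\min}\ge\log p$, and put $M_j=\lceil an_j/\log p\rceil$ and $h=\gamma/74$. With probability at least $1-3e^{-n_{\min}/1024}$, every $\xi$ with at most $2M_j$ nonzero entries in each block $j\ge0$ satisfies:*

1. *$\|Z\xi\|_2\le4\|\xi\|_2$, if $\xi$ is supported on one block;*
2. *$R_J(\xi)\ge hN_J(\xi)$ for every $J$ with $n_J\ge7n/8$.*

**Proof.** Note that $M_j\le2an_j/\log p$, $K\le an$ and $K\le p\le e^{an_{\min}}$. For a fixed $u$, call site $j$ *regular for $u$* if
$$
\tfrac12\sqrt{\gamma n_j}\,\|w\|_2\le\|V_jw\|_2\le2\sqrt{n_j}\,\|w\|_2
$$
for all $w=\alpha u+v$, where $\alpha\in\mathbb R$ and $v$ is a $6M_j$-sparse site vector. These vectors lie in at most $p^{6M_j}\le e^{12an_j}$ subspaces. For small $a$, each has dimension at most $6M_j+1\le n_j/16$. By (F1) with $z=\sqrt{n_j}/4$, site $j$ is irregular with probability at most
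$$
2e^{12an_j-n_j/32}\le e^{-n_j/64}.
$$
By independence, the irregular sites hold more than $n/8$ observations with probability at most $2^Ke^{-n/512}$. Also, for a unit vector $u$, the sum $\sum_j\|V_ju\|_2^2$ is stochastically at most $\chi_n^2$. It therefore exceeds $5n$ with probability at most $e^{-n}$.

Let $\nu=\sqrt\gamma/36$. Take a $\nu$-net of the unit sphere on each global support of size $\min(2M_0,p_0)$, and let $\mathcal N$ be their union. Then $\log|\mathcal N|\le4an\{1+\log(3/\nu)\}$. If $a(\gamma)$ is small enough, each of the following fails with probability at most $e^{-n_{\min}/1024}$:

- every site is regular for $0$;
- for each $u\in\mathcal N$, the irregular sites hold at most $n/8$ observations;
- for each $u\in\mathcal N$, $\sum_j\|V_ju\|_2^2\le5n$.

Part 1 follows from the first and third events and (F3).

For part 2, consider the shared covariates $k$ with $v_{kj}\ne0$ at $K/2$ or more sites. There are at most $4M_1$ of them. For each one, replace $(u_k,v_{kj})$ by $(0,u_k+v_{kj})$ at all sites. This leaves every $w_j$ unchanged, makes $v_j$ at most $6M_j$-sparse, and makes (8) applicable.

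Put $g=\sqrt n\|u\|_2$. Choose a multiple $u'$ of a net point such that $u-u'$ is $2M_0$-sparse and $\|u-u'\|_2\le\nu\|u\|_2$. The sites of $J$ that are regular for this net point hold at least $3n/4$ observations. Apply regularity to $u'+v_j$ at these sites, and use (8) and part 1, to obtain
$$
R_J(\xi)\ge\tfrac12\sqrt\gamma\,(g/2-\nu g)-4\nu g\ge\sqrt\gamma\,g/8 .
$$
Regularity for $0$ and part 1 give
$$
\tfrac12\sqrt\gamma\,\Big(\sum_{j\in J}n_j\|v_j\|_2^2\Big)^{1/2}\le R_J(\xi)+4g .
$$
Hence $N_J(\xi)\le g+2\gamma^{-1/2}\{R_J(\xi)+4g\}\le74R_J(\xi)/\gamma$. ∎

**Lemma A.2.** *Let $L\ge1$ and $\vartheta>0$ satisfy $620L\sqrt\vartheta\le h$. On the event of Lemma A.1, implication* (5) *holds with $\phi=(h/20)^2$ for all centered $\xi$ and all $T\subset U$, provided that*
$$
|U\cap\mathcal I_j|\le\vartheta an_j/\log p\qquad\text{for all }j\ge0. \tag{9}
$$

**Proof.** We may assume $\xi_T\neq0$ and scale $\xi$ so that $\|\xi_T\|_1=t:=|T|$. By (9), $t\le2\vartheta an/\log p\le2\vartheta M_0$. Put
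$$
x=\|Z\xi\|_2,\qquad o_j=\|\xi_{\mathcal I_j\setminus U}\|_1,\qquad\rho_j=o_j/\sqrt{M_j},\qquad z=L\sqrt{\vartheta t}.
$$
The premise of (5) gives $\sum_{j\ge0}o_j\le Lt$, so $\rho_0\le2z$.

In each block, keep the entries in $U$ and the $M_j$ largest in magnitude outside $U$. The resulting vector $\xi'$ is covered by Lemma A.1. Following Candès et al. (2006), sort the discarded entries of block $j$ by magnitude and split them into consecutive pieces of size $M_j$. Each entry is bounded by the average magnitude of the preceding piece, so the Euclidean norms of the pieces sum to at most $\rho_j$.

Write $\rho_J=(\sum_{j\in J}\rho_j^2)^{1/2}$. Different sites occupy different rows, so
$$
N_J(\xi-\xi')\le\rho_0+\rho_J,\qquad R_J(\xi-\xi')\le4(\rho_0+\rho_J).
$$
Lemma A.1 therefore yields
$$
hN_J(\xi)\le x+5\rho_0+5\rho_J\qquad\text{whenever }n_J\ge7n/8. \tag{10}
$$

Exclude site $j$ if both
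$$
o_j>16L\vartheta M_j\qquad\text{and}\qquad h\sqrt{n_j}\,\|w_j\|_2<10\rho_j ,
$$
and let $J$ consist of the remaining sites. Summing over the excluded sites gives
$$
\frac a{\log p}\sum_{j\notin J}n_j\le\sum_{j\notin J}M_j\le\frac t{16\vartheta}\le\frac{an}{8\log p},
$$
so (10) applies. Every $j\in J$ satisfies $\rho_j^2\le16L\vartheta o_j+(h/10)^2n_j\|w_j\|_2^2$. Thus $\rho_J\le4z+hN_J(\xi)/10$, and (10) gives
$$
hN_J(\xi)\le2x+60z. \tag{11}
$$

Let $t_j=|T\cap\mathcal I_j|\le\vartheta M_j$ and $g=\sqrt n\|u\|_2$. Since $\|v_j\|_2\le\|w_j\|_2+\|u\|_2$, the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
t=\|\xi_T\|_1&\le2\sqrt t\,g+\sqrt t\,N_J(\xi)+\sum_{j\ge 1,\ j\notin J}\sqrt{t_jn_j}\,\|w_j\|_2\\
&\le5\sqrt t\,N_J(\xi)+\frac{10\sqrt\vartheta}h\sum_{j\ge 1}o_j
\le\sqrt t\,\Big\{5N_J(\xi)+\frac{10z}h\Big\}.
\end{aligned}
$$
The second line uses (8) and the second exclusion condition. By (11), $h\sqrt t\le10x+310z\le10x+h\sqrt t/2$. Hence $x^2\ge(h/20)^2t$, which is (5). ∎

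## B. Proofs for Section 4

**Proof of Theorem 4.1.** Choose $\vartheta\le\eta/8$ with $620L\sqrt\vartheta\le h$. By (3), $\kappa\le2n/(C_0\log p)$. If $r\ge1$, it follows that $\kappa/K\le2n_j/(C_0\log p)$ for every $j\ge0$. For large $C_0$, we therefore have $an_{\min}\ge\log p$, and every set $U$ in Assumption 1 satisfies (9). In particular, $S$ does.

Condition on a design in the event of Lemma A.1. Assumption 1 holds with $\phi=(h/20)^2$, and Assumption 2 holds with $c_2=4$. For large $C_1$, all hypotheses of Theorem 5.1 are met, and part 1 follows. We also take $C_1\ge9/(h\eta)$.

For part 2, note that $P_{S\cup F}-P_S$ is a projection of rank at most $|F|$. Apply (F2) with $z=|F|\log(4p/\delta)$ and sum over nonempty $F$. With probability at least $1-\delta$,
$$
\|(P_{S\cup F}-P_S)\varepsilon\|_2^2\le\tfrac52|F|\,\omega^2\qquad\text{for all }F\subset S^c .
$$
Work on this event and that of Theorem 5.1.

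Let $\theta$ satisfy the constraint in (2) and fit at least as well as $\theta^*$. Put
$$
A=\operatorname{supp}(\theta)\cup B,\quad F=A\setminus S,\quad T=S\setminus A,\quad D=|T|,\quad \xi=\theta-\theta^*.
$$
Then $|F|\le D\le s\le2\vartheta an/\log p$. Comparing residual sums of squares gives $\|Z\xi\|_2^2\le2\langle(P_{S\cup F}-P_S)\varepsilon,Z\xi\rangle$, and hence
$$
\|Z\xi\|_2^2\le10D\omega^2. \tag{12}
$$

Let $J$ be the set of sites with $|F\cap\mathcal I_j|\le M_j$. The other sites satisfy $\sum M_j\le D$. They thus hold at most $2\vartheta n\le\eta n/4\le n/8$ observations. Since $|S\cap\mathcal I_j|\le\vartheta M_j$, they contain at most $\vartheta D$ elements of $T$. Let $T'$ be the rest of $T$.

The global block of $\xi$ has at most $3\vartheta M_0$ nonzero entries, and block $j\in J$ has at most $2M_j$. The other blocks affect neither $N_J$ nor $R_J$. Lemma A.1 therefore gives $hN_J(\xi)\le\|Z\xi\|_2$.

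We bound $|T'|$ covariate by covariate, using $|\xi_i|\ge2\tau$ on $T$. Each element of $T'$ outside the groups $G_k$ contributes at least $\tau^2$ to $N_J(\xi)^2$. A shared covariate $k$ contributes
$$
Q_k=\sum_{j\in J}\big(\xi_{kj}+\xi_{k0}/\sqrt K\big)^2 .
$$

*Case 1: at least $\eta K/4$ sites of $J$ have $(k,j)\notin S\cup F$.* At these sites $\xi_{kj}=0$, so $\xi_{k0}^2\le4Q_k/\eta$. Also $\sum_{j\in J}\xi_{kj}^2\le2Q_k+2\xi_{k0}^2$. Hence $4\tau^2|T'\cap G_k|\le13Q_k/\eta$.

*Case 2: fewer sites have this property.* By (1) and the bound on the sites outside $J$,
$$
|F\cap G_k|\ge K-\frac{\eta K}4-\frac{\eta K}4-\Big(\frac12-\eta\Big)K=\frac{(1+\eta)K}2 .
$$
Since $\eta K\ge1$, we also have $|T\cap G_k|\le(1/2-\eta)K+1\le K/2$. Hence $|T'\cap G_k|\le|F\cap G_k|/(1+\eta)$.

Summing these bounds gives
$$
(1-\vartheta)D\le|T'|\le\frac D{1+\eta}+\frac{4N_J(\xi)^2}{\eta\tau^2}.
$$
Because $1-\vartheta-(1+\eta)^{-1}\ge\eta/2$, we obtain
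$$
\|Z\xi\|_2^2\ge h^2\eta^2\tau^2D/8\ge\tfrac{81}8D\omega^2 .
$$
With (12), this forces $D=0$. Then $F=\emptyset$, so $\theta$ is supported on $S$ and equals $\theta^*$. ∎

**Proof of Proposition 4.2.** If $n_j<p_j$, there is a vector $v$ in block $j$ with $Zv=0$, $\|v\|_1=1$ and $\|v\|_0\le n_j+1$. If $r\ge1$, then $d_1$ is a kernel vector with $K+1$ nonzero entries. In the two stated cases, the respective support has size at most $2s\le2\kappa$ and may be taken as $U$ in (6). Rescaling the columns preserves these dependencies.

For the last claim, form $\xi$ by adding to $v$ independent random entries $\pm1/(s-s_j)$ on $(S\setminus B)\setminus\mathcal I_j$. Then
$$
\|\xi_{S^c}\|_1\le1\le\|\xi_S\|_1,\qquad\|\xi\|_2^2\ge\frac1{n_j+1},\qquad\mathbb E\|Z\xi\|_2^2\le\frac{16}{s-s_j}.
$$
Some choice of signs gives the result. ∎

**Proof of Proposition 4.3.** Fix $s_j-t$ support indices, and draw the other $t$ uniformly from the $\binom{p_j-s_j+t}{t}$ possibilities. Subtract the known part of the mean. Only $n_j$ responses depend on the draw, and each has variance $\sigma^2+t\mu^2$. By the Gaussian maximum entropy bound, the mutual information between the draw and the responses, given the design, is at most $\frac12n_j\log(1+t\mu^2/\sigma^2)$. Fano's inequality with error probability at most $1/2$ gives the claim. ∎

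## C. Proofs for Section 5

**Proof of Theorem 5.1.** By (1), every vector $\xi$ supported on $S$ is centered. Taking $U=S$ and $T=\{i\}$ in (5) gives $\phi\xi_i^2\le\|Z\xi\|_2^2$ for such vectors. Thus $Z_S$ has full column rank, and the diagonal entries of $(Z_S^\top Z_S)^{-1}$ are at most $1/\phi$.

Put $\hat\varepsilon=Y-Z\theta^*=(I-P_S)\varepsilon$ and $\lambda_0=c_2\omega$. A union bound over at most $2p$ Gaussian variables shows that, with probability at least $1-\delta$,
$$
\|Z^\top\hat\varepsilon\|_\infty\le\lambda_0,\qquad\|\theta^*-\theta^0\|_\infty\le\omega/\sqrt\phi .
$$
This proves part 1. The rest of the argument is deterministic on this event.

Consider one iteration, which takes a feasible set $A$ to a feasible set $A^+$. Put
$$
\Delta=A\triangle S,\qquad\Delta^+=A^+\triangle S,\qquad D=|\Delta|\le2\kappa,\qquad D^+=|\Delta^+| .
$$
We will show that
$$
D^+<D/4\ \text{ if }D>0,\qquad D^+=0\ \text{ if }D=0. \tag{13}
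$$
After $\lceil\log(2\kappa)/\log4\rceil$ iterations, fewer than one error then remains, which proves part 2.

*The projection step.* A falsely selected index $f$ has error $|\tilde b_f-\theta_f^*|>\tau$. A missed index $i$ with $|\tilde b_i|\le\tau$ has error at least $\tau$. Any other missed index lies in a block whose budget is full. Since $\kappa_j\ge s_j$, that block has at least as many false selections as misses. We may therefore pair each such $i$ with a distinct false selection $f$ in its block. As $|\tilde b_f|\ge|\tilde b_i|$, their errors sum to at least $|\theta_i^*|\ge2\tau$. Consequently,
$$
\tau D^+\le\|(\tilde b-\theta^*)_{\Delta^+}\|_1,\qquad D^+\le2\,\#\{i:|\tilde b_i-\theta_i^*|\ge\tau\}. \tag{14}
$$

*The Lasso step.* Put $\zeta=b-\theta^*$, $\xi=\mathcal C\zeta$ and $x=\|Z\xi\|_2$. The vector $Z^\top(Y-Zb)$ is a subgradient of the penalty at $b$. Also $Y-Zb=\hat\varepsilon-Z\xi$ and $Z_S^\top\hat\varepsilon=0$. Hence, for any $\theta^\circ$ with $Z\theta^\circ=Z\theta^*$,
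$$
x^2\le\lambda_0\|\xi_{S^c}\|_1+\lambda\big(\|\theta^\circ_{A^c}\|_1-\|b_{A^c}\|_1\big). \tag{15}
$$
We will also use a direct consequence of (5). For every $U$ allowed in Assumption 1 and every $T'\subset U$,
$$
\|\xi_{T'}\|_1\le\max\big\{x\sqrt{|T'|/\phi},\ \|\xi_{U^c}\|_1/L\big\}. \tag{16}
$$
Write $g=\tau\phi/\lambda$.

**Case 1: $r=0$.** Here $\xi=\tilde b-\theta^*$. Take $\theta^\circ=\theta^*$, $U=A\cup S$ and $o=\|\xi_{U^c}\|_1$. The difference of penalties in (15) is at most $\|\xi_{S\setminus A}\|_1-o$. Since $\lambda_0\le\lambda/2$,
$$
x^2+\lambda o/2\le\lambda\|\xi_\Delta\|_1 .
$$
Thus (5) applies with $T=\Delta$, and the right side is at most $\lambda x\sqrt{D/\phi}$. For some $t\in[0,1]$, it follows that
$$
x=t\lambda\sqrt{D/\phi},\qquad o\le2t(1-t)\lambda D/\phi .
$$
By (14), and (16) with $T'=\Delta^+\cap U$,
$$
\tau D^+\le\max\{x\sqrt{D^+/\phi},\,o/2\}+o .
$$
If $D=0$, this gives $D^+=0$. Otherwise put $q=\sqrt{D^+/D}$. Then
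$$
gq^2\le\max\{qt+2t(1-t),\ 3t(1-t)\}\le\max\{(q+2)^2/8,\ 3/4\}.
$$
For $q\ge1/2$, the right side is at most $25q^2/8$, which contradicts $g\ge3.5$. This proves (13).

**Case 2: $r\ge1$.** A shared covariate with many selection errors may be fitted around the wrong global value. We handle such covariates by shifting the comparison point along the kernel. Define
$$
H=\{k\le r:\|(d_k)_\Delta\|_1>\eta K/4\},\qquad T=\Delta\cup\bigcup_{k\in H}G_k,\qquad U=A\cup S\cup T .
$$
Since $\|d_k\|_2^2=2K$, the Cauchy–Schwarz inequality gives $|\Delta\cap G_k|>\eta^2K/32$ for $k\in H$. As $|G_k|\le 2K$,
$$
|H|\le\frac{32D}{\eta^2K}\le\frac{64\kappa}{\eta^2K},\qquad|T|\le\frac{64D}{\eta^2}. \tag{17}
$$
In particular, $U$ is allowed in Assumption 1. Put
$$
o=\|\xi_{U^c}\|_1,\qquad\mu_k=\operatorname{med}_k(\zeta),\qquad\theta^\circ=\theta^*-\sum_{k\in H}\mu_kd_k .
$$
We claim that
$$
\|\theta^\circ_{A^c}\|_1-\|b_{A^c}\|_1\le\|\xi_T\|_1-\eta o/10. \tag{18}
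$$

For $k\in H$, we have $b-\theta^\circ=\xi$ on $G_k$. This group therefore contributes at most $\|\xi_{G_k}\|_1$ to the left side. Any other index $i$ contributes at most $|\zeta_i|$ if $i\in S\setminus A$, exactly $-|\zeta_i|$ if $i\notin U$, and zero otherwise. Outside the shared groups $\zeta=\xi$, so it remains to treat $G_k$ with $k\notin H$.

For such $k$, put $o_k=\|\zeta_{G_k\setminus U}\|_1$. By (1) and the definition of $H$, at least $(1/2+3\eta/4)K$ site indices of $G_k$ lie outside $U$. At least $K/2$ sites have $|\zeta_{kj}|\ge|\mu_k|$. Thus $o_k\ge\eta K|\mu_k|/2$. Since $\xi=\zeta+\mu_kd_k$ on $G_k$,
$$
\|\zeta_{G_k\cap\Delta}\|_1\le\|\xi_{G_k\cap\Delta}\|_1+o_k/2,\qquad
\|\xi_{G_k\setminus U}\|_1\le o_k+2K|\mu_k|\le5o_k/\eta .
$$
The group contributes at most $\|\xi_{G_k\cap\Delta}\|_1-(\eta/10)\|\xi_{G_k\setminus U}\|_1$, and (18) follows.

Now $S^c\subset T\cup U^c$ and $\lambda_0\le\eta\lambda/20$. Inequalities (15) and (18) give
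$$
x^2+\eta\lambda o/20\le2\lambda\|\xi_T\|_1 .
$$
Thus (5) applies with $L=40/\eta$, and the right side is at most $2\lambda x\sqrt{|T|/\phi}$. Hence
$$
x^2\le4\lambda^2|T|/\phi,\qquad o\le20\lambda|T|/(\eta\phi). \tag{19}
$$
For $z>0$, let $N(z)=\#\{i:|\xi_i|\ge z\}$. At most $o/z$ of these indices lie outside $U$. Applying (16) to those inside $U$ gives
$$
N(z)\le\frac{x^2}{\phi z^2}+\frac{2o}z. \tag{20}
$$

We next pass from $\xi$ to the error of $\tilde b$. Adding multiples of $d_k$ does not affect $\mathcal C$, so $\tilde b=\mathcal C(\theta^*+\xi)$. Therefore
$$
\tilde b-\theta^*=\xi+\sum_{k\le r}\mu_k'd_k,\qquad\mu'_k=\operatorname{med}_k(\theta^*+\xi).
$$
At least $K/2$ sites have $|\theta^*_{kj}+\xi_{kj}|\ge|\mu_k'|$. By (1), at least $\eta K$ of them have $\theta_{kj}^*=0$. Hence $\#\{k:|\mu'_k|\ge z\}\le N(z)/(\eta K)$.

An error of size at least $\tau$ at index $i$ requires one of three things:

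- $|\xi_i|\ge\tau/2$;
- $i=(k,j)$ with $k\le r$, $j\ge1$ and $|\mu_k'|\ge\tau/2$;
- $i=(k,0)$ with $k\le r$ and $|\mu_k'|\ge\tau/(2\sqrt K)$.

By (19) and (20), the number of such indices is at most
$$
\Big(1+\frac1\eta\Big)N\Big(\frac\tau2\Big)+\frac1{\eta K}N\Big(\frac\tau{2\sqrt K}\Big)
\le\frac3\eta\Big(\frac{4x^2}{\phi\tau^2}+\frac{4o}\tau\Big)
\le\frac{3|T|}\eta\Big(\frac{16}{g^2}+\frac{80}{\eta g}\Big)\le\frac{264|T|}{\eta^2g}.
$$
With (14) and (17), this gives $D^+\le33792\,D/(\eta^4g)\le0.17D$. This proves (13).

*Global optimality for $r=0$.* Let $\theta$ be a competitor in part 3 that fits at least as well as $\theta^*$. Now put $A=\operatorname{supp}(\theta)\cup B$, $\xi=\theta-\theta^*$, $x=\|Z\xi\|_2$ and $D=|S\setminus A|\ge|A\setminus S|$. The vector $\xi$ vanishes outside $U=A\cup S$, so (5) applies to every subset of $U$. Comparing residual sums of squares gives
$$
x^2\le2\lambda_0\|\xi_{A\setminus S}\|_1\le\lambda x\sqrt{D/\phi}.
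$$
It follows that
$$
2\tau D\le\|\xi_{S\setminus A}\|_1\le x\sqrt{D/\phi}\le\lambda D/\phi .
$$
Since $\tau\ge3.5\lambda/\phi$, we have $D=0$. Thus $A=S$ and $\theta=\theta^*$. ∎

**Proof of Corollary 5.2.** Assumption 1 holds with $\phi=c_1$. Choose $i\notin S$ and apply (6), with $U=S\cup\{i\}$, to the vector that has $\xi_i=1$, is supported on $U$, and satisfies $Z\xi=(I-P_S)Z_i$. This gives $c_1\le c_2^2$.

Take $\delta=4/(n^2p)$, which we may assume is below one. Then $\omega=2\sigma\sqrt{\log(np)}$, $\lambda=2c_2\omega$, and
$$
2\tau+\frac{\omega}{\sqrt{c_1}}\le\frac{15c_2\omega}{c_1}=\frac{30c_2\sigma\sqrt{\log(np)}}{c_1}.
$$
Since $\theta^0=\sqrt n\,\beta^0$, condition (7) gives the signal hypothesis of Theorem 5.1. With a single block, every vector allowed in (2) has a feasible support after adding $B$. Parts 2 and 3 of the theorem complete the proof. ∎
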